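# Superlinear Lower Bounds for Linear Programs With Bounded Treedepth or Treewidth

Claude

*Autonomous unpublished manuscript*

■ Abstract ■

Linear programs of fixed dimension and LP knapsack problems with GUB constraints can be solved in linear time. We show that this does not extend to every fixed block structure. We consider algorithms that use exact arithmetic, comparisons and coin flips at unit cost, and err with probability at most 1/3. Deciding the feasibility of a system with $n$ nonzero entries takes $\Omega(n\log\log n)$ operations when the treedepth of its incidence graph is bounded by a suitable absolute constant. It takes $\Omega(n^{4/3}/\log n)$ operations when the treewidth is so bounded, and $\Omega(n^{4/3-\delta})$ for staircase systems whose width depends only on $\delta>0$. The bounds are unconditional. The hard instances have very long rational coefficients, so the bounds concern operation counts and not bit complexity.

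Keyword : Block-Structured LP, Maximin Problem, Treedepth, Treewidth, Computational Complexity

# 1. Introduction

This paper studies the number of operations needed for the following problem when its matrix has a prescribed block structure:

$$\text{(LP)}\quad\text{decide whether some }x\text{ satisfies }Ax\le b.$$

The size $n$ is the number of nonzero entries of $A$ and $b$. The *incidence graph* joins each variable to the constraints in which it occurs. It has *treedepth* at most $d$ if it disappears after $d$ rounds, each deleting one vertex from every component. Bounded treedepth thus means a nested block-angular form with a bounded number of linking variables and linking constraints. Bounded treewidth is a weaker restriction, which also covers staircase systems.

The question arises from the maximin knapsack problem of Won [18]:

$$\text{(P)}\quad\max\Big\{z:\ z\le\sum_j c_{ij}x_{ij},\ \ \sum_jx_{ij}\le k_i\ \ (i=1,\dots,m),\ \ \sum_{i,j}a_{ij}x_{ij}\le b,\ \ 0\le x\le1\Big\}.$$

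Problem (P) has one linking variable, one linking constraint, and treedepth at most six. Won exploits this structure to solve it in cubic time. For the LP knapsack problem with ordinary GUB constraints, Dyer [10] and Zemel [20] obtain linear time, as Megiddo [16] does for every fixed dimension. One may therefore hope that every fixed structure of this kind admits a linear-time algorithm.

The known upper bounds come close. Cslovjecsek et al. [6, 7] use $n\log^{O(1)}n$ operations for bounded primal or dual treedepth. Fomin et al. [11] asked for nearly linear time under bounded treewidth. Dong, Lee and Ye [9] achieved this up to the logarithm of an accuracy and conditioning parameter. Strongly polynomial algorithms are now available for all linear programs; see [15]. On the other side, Grimson and Kuijpers [14] bound the size of formulas for (LP), and Mulmuley [17] bounds parallel time. We know of no earlier superlinear bound for bounded treedepth or treewidth.

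Our model is the *randomized algebraic computation tree*. The positions of the entries are fixed, the tree may depend on them, and the values are its input. A step is an operation $+,-,\times,\div$, a sign test, or a coin flip. Real constants are free, but rounding and access to digits are not available. On every rational input the answer must be correct with probability at least $2/3$. The cost is the depth of the tree. In this model we prove the following worst-case bounds for (LP).

- $\Omega(n\log\log n)$ for treedepth bounded by an absolute constant (Theorem 5).
- $\Omega(n^{4/3}/\log n)$ for treewidth bounded by an absolute constant (Theorem 6).
- $\Omega(n^{4/3-\delta})$ for staircase systems whose width depends only on $\delta>0$ (Theorem 6).

Thus Megiddo's theorem does not extend from dimension to treedepth. Also, no exact algorithm in this model matches the bound of [9] with the accuracy factor removed. We claim no lower bound for (P) itself.

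Counting connected components [5] cannot give these bounds directly. The feasible instances are a projection of a set defined by $O(n)$ quadratic inequalities in $O(n)$ variables, so they form only $2^{O(n)}$ components. Instead we hide many bits in the data. Each bit is expensive to read, and an algorithm must read a constant fraction of them. The optimal solution depends on few bits, so many bits can share the same constraints.

In section 2, we reduce computation trees to sign queries and give a hard query problem. In section 3, we describe the shared subproblems. In section 4, we link them in a maximin problem. In section 5, we impose the block structure and derive the bounds. Section 6 contains a numerical example. Logarithms are to base 2.

# 2. Computation Trees and Sign Queries

We use two classical results.

- If a deterministic tree of depth $T$ decides membership in $W\subseteq\mathbb R^M$, then $W$ has at most $2^{O(T+M)}$ connected components (Ben-Or [5]).
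- If a polynomial is computed by $T$ operations, then its gradient is computed by $O(T)$ operations (Baur and Strassen [3]).

Leading terms at the vertices of an arrangement, which we use below, were applied to randomized lower bounds in [13].

**Theorem 1.** Let $P$ be a finite set of at least two rationals. Consider a tree of depth $T$ with inputs $\tau_1,\dots,\tau_M$, which may also use polynomials in a further input $\varepsilon$ at no cost. For at least three quarters of the vectors $p\in P^M$ the following holds. There is a randomized algorithm that queries $O((T+M)/\log|P|)$ entries of $\sigma\in\{-1,1\}^M$. For every $\sigma$, it has the same output distribution as the tree on the input

$$\tau_e=p_e+\sigma_e\delta_e,\qquad e=1,\dots,M,$$

for suitable positive rationals $\varepsilon$ and $\delta_e\ge\sqrt\varepsilon$, which can be taken arbitrarily small.

**Proof.** By carrying numerators and denominators, we may assume that every test is the sign of a polynomial. For each of the at most $3^T$ paths $\omega$, let $F_\omega(\tau,\varepsilon)$ be the product of its nonzero test polynomials. It is computed by $O(T)$ operations. Let $D\ge2$ be an integer exceeding the degrees of all $F_\omega$, and put

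$$\delta_e=\theta^{D^{e-1}},\qquad \varepsilon=\theta^{D^M},\qquad\theta\to0^+ .$$

Then $\delta_e\ge\sqrt\varepsilon$.

Let $F$ be a nonzero test polynomial or some $F_\omega$. Expand $F(p+\eta,\varepsilon)$ into monomials $\eta^\alpha\varepsilon^\beta$. At $\eta=\delta$ these are distinct powers of $\theta$, so one of them dominates. Let $S_p(F)=\{e:\alpha_e>0\}$ for this monomial. For small $\theta$, the sign of $F$ at the stated input is the sign of the dominant coefficient times $\prod_e\sigma_e^{\alpha_e}$. A test can therefore be simulated by querying $S_p(F)$. Dominant monomials multiply, so the simulation queries exactly $S_p(F_\omega)$ along $\omega$.

We claim that for every $\omega$ and every set $S$,

$$\#\{p\in P^M: S_p(F_\omega)=S\}\le 2^{O(T+M)}|P|^{M-|S|}.\tag{1}$$

Fix $p_e$ for $e\notin S$, and let $G$ be $F_\omega$ with $\tau_e=p_e$ substituted for these $e$. For each $p$ counted in (1) with these fixed entries, the substitution preserves the dominant monomial. Its exponents satisfy $1\le\alpha_e<D$ for $e\in S$. Consider the box $\tau_e=p_e+\delta_e\xi_e$, with $1/4\le\xi_e\le4D$ for $e\in S$. For small $\theta$ we have $G\ne0$ on this box and, uniformly,

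$$\delta_e\,\partial_eG/G=(\alpha_e+o(1))/\xi_e .$$

Fix a small $\theta$ and define

$$W=\{\tau\in\mathbb R^S:\ G\neq0,\ \ 1/2<\delta_e\,\partial_eG/G<2\ \text{ for all }e\in S\}.$$

The set $W$ contains the point $\xi=\alpha$ of the box and misses its boundary. The boxes are disjoint, so each contains its own component of $W$. By [3], membership in $W$ is decided in $O(T+M)$ steps. Hence [5] bounds the number of boxes by $2^{O(T+M)}$, which proves (1).

Now sum (1) over all paths and all $S$ with $|S|\ge Q$. The fraction of vectors $p$ for which some path makes at least $Q$ queries is at most $2^{O(T+M)}|P|^{-Q}$. This is at most $1/4$ for some $Q=O((T+M)/\log|P|)$. ■

The next problem adapts the pointer functions of [12] and the cheat sheets of [1]. Let $h$ be a large power of two, and put

$$k=\lfloor h/(8\log h)\rfloor,\qquad R=\lfloor k/2\rfloor .$$

Fix a matrix $\Gamma$ over $\mathbb F_2$, with $k\log h+1\le h/4$ rows and $h$ columns, such that every nontrivial combination of its rows has more than $h/8$ ones. A random matrix has this property with positive probability, since $2^{h/4}e^{-9h/32}<1$. For any right-hand side, any $h/8$ coordinates of a uniformly random solution of a system with matrix $\Gamma$ are then independent uniform bits.

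There are *stages* $t\le R$, *classes* $j\le k$ and *positions* $r\le h$. Each triple $(t,j,r)$ carries a *value item* and a *table item*. An item is a bit, called *open* if it is 1 and *closed* otherwise. A legal instance of problem (SP) is formed as follows.

Step 1. Choose distinct classes $i_1,\dots,i_R$ and bits $\beta_1,\dots,\beta_R$. For each class $j$, choose distinct positions $\rho_{1j},\dots,\rho_{Rj}$.

Step 2. Close the value item $(t,j,r)$ exactly when $r=\rho_{tj}$ and $j\ne i_t$.

Step 3. For each $t$, choose the $h$ table items of class $i_t$ so that $\Gamma$ maps them to the binary encoding of $(\rho_{t1},\dots,\rho_{tk},\beta_t)$. All other table items are arbitrary.

The required answer is $\beta=\beta_1\oplus\dots\oplus\beta_R$.

**Theorem 2.** Every randomized algorithm for (SP) with error at most $1/3$ queries $\Omega(Rkh)$ items in the worst case.

**Proof.** Make all choices in Steps 1–3 uniformly at random. If the algorithm makes at most $Q$ queries, some stage $t$ receives at most $Q/R$ in expectation. Put $q=\lfloor kh/1000\rfloor$, and stop the algorithm with an arbitrary answer if it attempts more than $q$ queries in stage $t$. This happens with probability at most $Q/(Rq)$.

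Condition on the coins and on all choices for the other stages. Then $i_t$ is uniform on at least $k/2$ classes, each $\rho_{tj}$ is uniform on at least $h/2$ positions, and $\beta_t$ is uniform. These choices are independent.

Consider a dummy experiment in which the value item $(t,i_t,\rho_{ti_t})$ is also closed, and the table of class $i_t$ in stage $t$ is uniform. The dummy run is independent of $(i_t,\beta_t)$, so it succeeds with probability $1/2$. Call a class *exposed* if, in stage $t$, the run queries its position $\rho_{tj}$ among the value items, or more than $h/8$ of its table items. By the choice of $\Gamma$, the real and dummy runs can be coupled to agree unless $i_t$ is exposed.

In the dummy run, at most $8q/h$ classes are exposed through tables. At most $4q/h$ classes receive more than $h/4$ value queries. Each of the first $h/4$ value queries in a class exposes it with conditional probability at most $4/h$. So the expected number of exposed classes is at most $16q/h$, and $i_t$ is exposed with probability at most $32q/(kh)\le0.032$. Therefore $2/3\le1/2+0.032+Q/(Rq)$. ■

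# 3. The Shared Subproblems

A *cell* stores the $R$ items of one kind that have the same class and position. There are $2kh$ cells. Each is a linear system in *probes* $y_1,\dots,y_R\in[0,1]$ and auxiliary variables, with given scales $c_1,\dots,c_R>0$. We need two properties.

(C1) The point $y=0$ is feasible. The $t$-th unit vector is feasible if item $t$ is open.

(C2) If item $t$ is closed, every feasible $y$ satisfies $\varepsilon c_ty_t\le\sum_{s\ne t}c_sy_s$.

The data have the form $\tau=p+\eta$, with a *label* $p\in P$ and an *offset* $\eta$. We assume $\sqrt\varepsilon\le|\eta|\le\varepsilon_0$, where $\varepsilon_0$ is sufficiently small in terms of the discrete parameters. In both types of cell, $\Lambda=\sum_tc_ty_t$.

**Type I.** Let $P=\{t+1/4:1\le t\le R\}$, $Z=\sum_t tc_ty_t$ and $Z'=\sum_tt^2c_ty_t$. The cell has $m$ data. Each datum $\tau$ gives one constraint

$$(\tau^2-1/16)\Lambda-2\tau Z+Z'\ge0 .\tag{2}$$

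Item $t$ is closed if some datum with label $t+1/4$ has a negative offset, and open otherwise.

**Type II.** Let $P=\{(a+3/4)2^{-B}:a=0,\dots,2^B-1\}$ and $\psi(x)=x(1-x)$. The cell has one datum $\tau_t$ for each item, and the item is open if the offset is positive. Put $Z=\sum_tc_t\tau_ty_t$, $Z'=\sum_tc_t\psi(\tau_t)y_t$ and $f_0=Z$. The constraints are

$$0\le f_l\le2f_{l-1},\quad f_l\le2(\Lambda-f_{l-1})\quad(1\le l\le B),\qquad Z'\le\sum_{l=1}^B4^{-l}f_l+\tfrac3{16}4^{-B}\Lambda .\tag{3}$$

This is a homogeneous form of the sawtooth approximation of a parabola [4, 19].

**Theorem 3.** Cells of both types satisfy (C1) and (C2).

**Proof.** Case (i): Type I. Constraint (2) reads $\sum_s((s-\tau)^2-1/16)c_sy_s\ge0$. For $\tau=t+1/4+\eta$, the factor of $c_ty_t$ is $\eta/2+\eta^2$, and all other factors lie in $(0,(R+1)^2]$. This gives (C1). If $\eta<0$, the factor of $c_ty_t$ is at most $-\sqrt\varepsilon/4$, which gives (C2).

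Case (ii): Type II. Let $\Delta(x)=2\min\{x,1-x\}$. Let $\Psi_B(x)$ be the maximum of $\sum_l4^{-l}f_l$ under the chain constraints of (3), with $\Lambda=1$ and $f_0=x\in[0,1]$. Then $\Psi_0=0$ and

$$\Psi_B(x)=\max_{0\le f\le\Delta(x)}\big(f+\Psi_{B-1}(f)\big)/4 .$$

By induction, $\Psi_B$ is 1-Lipschitz and the maximum is attained at $f=\Delta(x)$. Since $\psi=(\Delta+\psi\circ\Delta)/4$, we obtain $\Psi_B=\psi-4^{-B}\psi\circ\Delta^B$.

For $\Lambda>0$, system (3) is solvable exactly when

$$\Psi_B(Z/\Lambda)+\tfrac3{16}4^{-B}-Z'/\Lambda\ge0.\tag{4}$$

Let $\eta$ be the offset of $\tau_t$. At the $t$-th unit vector, the left side of (4) equals

$$\gamma=4^{-B}\big(\tfrac3{16}-\psi(\tfrac34+2^B\eta)\big)=2^{-B}\eta/2+\eta^2 .$$

This gives (C1). If $\eta<0$, then $\gamma\le-2\varepsilon$. Put $\Lambda'=\sum_{s\ne t}c_sy_s$. The ratios $Z/\Lambda$ and $Z'/\Lambda$ are within $\Lambda'/\Lambda$ of $\tau_t$ and $\psi(\tau_t)$. So (4) implies $0\le\gamma+2\Lambda'/\Lambda$, and hence $\varepsilon c_ty_t\le\varepsilon\Lambda\le\Lambda'$. ■

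# 4. The Maximin Problem

Let $K=\{z:Cz\le b\}$, and let $F(z)=q+Sz$ with $S$ skew-symmetric. We consider

$$\text{(MP)}\quad\underset{z\in K}{\text{maximize}}\ \ \min_{z'\in K}F(z)\cdot(z-z').$$

Call $z\in K$ an *equilibrium* if the inner minimum is zero, that is, if $z$ maximizes $F(z)\cdot z'$ over $K$. By LP duality and $z\cdot Sz=0$, the equilibria are the $z$-parts of the solutions of

$$Cz\le b,\qquad C^{\mathsf T}\pi=q+Sz,\qquad\pi\ge0,\qquad b\cdot\pi\le q\cdot z .\tag{5}$$

If $z^*$ and $z$ are equilibria, then $F(z^*)\cdot(z-z^*)=F(z)\cdot(z-z^*)\ge0$. Hence *every equilibrium maximizes $F(z^*)\cdot z$ over $K$.*

The *graph of (MP)* is the incidence graph of $C$, with an added edge for each nonzero entry of $S$. The incidence graph of (5) is contained in the graph obtained from it by replacing each vertex by a bounded number of copies, and adding the last row and pendant vertices. So (5) inherits bounded treedepth, treewidth or pathwidth.

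Some coordinates of $z$ will be sums of others, defined by equations in $K$. After substituting them in $F(z^*)\cdot z$, we call the coefficient of a variable its *force* at $z^*$. A *coupling* $f\to g$ of weight $w$ adds $w$ to $S_{gf}$ and $-w$ to $S_{fg}$. It adds $wf$ to the coefficient of $g$, and the *reaction* $-wg$ to that of $f$.

## Construction

Step 1. Create the *main variables*, all in $[0,1]$, stage by stage. Those of stage $t$ are, in order:

- a *selector* $\lambda_{tj}$ for each class;
- the probes $y'_{tjr}$ of the table cells;
- NAND gates that form the bits $\bigvee_jy'_{tjr}$, apply $\Gamma$, and compute $g_{tjr}=[r=\rho_{tj}]$ and $\beta_1\oplus\dots\oplus\beta_t$ from the result;
- *vetoes* $v_{tjr}$ and the probes $y_{tjr}$ of the value cells;
- NAND gates that compute $d_{t+1,j}=d_{tj}\vee\lambda_{tj}$ and $u_{t+1,jr}=u_{tjr}\vee\lambda_{tj}\vee v_{tjr}$, where $d_{1j}=u_{1jr}=0$.

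Gates are listed after their inputs. A stage needs $O(h^2)$ variables. Padding with unused gates, we have a list $z_1,\dots,z_N$ with $N=\Theta(kh^2)$. Let $z_{\rm out}$ be the gate that computes $\beta$.

Step 2. Fix an integer $E\ge3$. Form the list consisting of $\varepsilon$, then $c_1$, then a scale $\mu_l$ for each variable $z_l$ of stage 1, then $c_2$, then the scales of stage 2, and so on. Let each entry be the $E$-th power of its predecessor.

Step 3. Let $K$ consist of the bounds, the cells, and the equations

$$Y_j=\sum_tc_t\lambda_{tj},\qquad V_{jr}=\sum_tc_tv_{tjr}.$$

Write $\Lambda_{jr}=\sum_tc_ty_{tjr}$ for the sum of the value cell $(j,r)$. Add the couplings $Y_j\to V_{jr}$ and $V_{jr}\to\Lambda_{jr}$, of weight 1.

Step 4. We aim at the following forces. In each line, $\mu$ is the scale of the variable on the left.

$$\begin{aligned}
\lambda_{tj}&:\quad c_t^2/2+c_t\textstyle\sum_{s<t}c_s-c_t\sum_rV_{jr}-c_td_{tj},\\
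y'_{tjr}&:\quad\mu(\lambda_{tj}-1/2)-c_td_{tj},\\
v_{tjr}&:\quad c_t(Y_j-\Lambda_{jr})+\mu(g_{tjr}-\lambda_{tj}-1/2)-c_tu_{tjr},\\
y_{tjr}&:\quad c_tV_{jr}+\mu(\lambda_{tj}-1/2)-c_tu_{tjr},\\
\mathrm{NAND}(z',z'')&:\quad\mu(3/2-z'-z'').
\end{aligned}\tag{6}$$

The constants go into $q$, and Step 3 supplies the terms in $Y$, $V$ and $\Lambda$. The remaining terms are called *readings* and will be supplied in section 5. Each main variable has at most three readings. Each reading is an earlier variable $z_l$ times a coefficient of absolute value at most $\mu_l^E$. The use of decreasing weights to evaluate a circuit is familiar from the P-completeness of linear programming [8].

For a legal instance of (SP), define the *intended point* $z^*$ as follows. The variables listed are 1, the other selectors, vetoes and probes are 0, and each gate takes its Boolean value.

- $\lambda_{tj}=1$ if $j=i_t$.
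- $y'_{tjr}=1$ if $j=i_t$ and the table item is open.
- $v_{tjr}=1$ if $j\notin\{i_1,\dots,i_t\}$ and $r=\rho_{tj}$.
- $y_{tjr}=1$ if $j=i_t$ and $r\notin\{\rho_{1j},\dots,\rho_{t-1,j}\}$.

In particular, $z^*_{\rm out}=\beta$. From now on, $o(\cdot)$ and the $O(\cdot)$ in force estimates refer to $\varepsilon\to0$ with all discrete parameters fixed.

**Theorem 4.** Suppose that the force on each main variable $z_l$ at $z^*$ agrees with (6) up to $o(\mu_l)$. For small $\varepsilon$, the intended values are feasible, and they uniquely maximize the sum of force times main variable over the cells and bounds.

**Proof.** The objective separates over the selectors, vetoes, gates and cells. For the first three, it suffices to check that the force is positive at value 1 and negative at value 0. This is immediate for gates. For any scale $\mu$ of stage $t$ we shall use

$$c_t\le\varepsilon^3,\qquad\mu\le c_t^3,\qquad c_{t+1}\le\mu^3 .$$

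*Selectors.* If $d_{tj}=1$, the force is $-c_t(1+o(1))$, and $\lambda_{tj}=0$. Otherwise class $j$ has exactly one veto in each stage $s<t$. These vetoes cancel the term $c_t\sum_{s<t}c_s$. The class has a veto in stage $t$ exactly when $j\ne i_t$. The force is therefore $c_t^2(1/2-[j\ne i_t]+o(1))$, as required.

*Vetoes.* If $u_{tjr}=1$, the force is $-c_t(1+o(1))$. In this case class $j$ was selected earlier, or $r=\rho_{sj}$ for some $s<t$. Since the positions $\rho_{sj}$ are distinct, $v_{tjr}=0$ in both cases. If $u_{tjr}=0$, then $y_{sjr}=\lambda_{sj}$ for all $s\le t$. The force is then $\mu(g_{tjr}-\lambda_{tj}-1/2+o(1))$, which is positive exactly when $v_{tjr}=1$.

*Cells.* Write $y_s$ for the probes of a cell and $\varphi_s$ for their forces. Its *active stage* is the first $t$ at which its class is selected or, for a value cell, its veto is 1. If there is none, all forces are negative and $y=0$ is intended. Otherwise, with $\mu$ the scale of $y_s$, (6) gives

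$$\varphi_s=-\mu(1/2+o(1))\quad(s<t),\qquad0<\varphi_t\le2c_t^2,\qquad\varphi_s=-c_s(1+o(1))\quad(s>t).$$

The intended point is the $t$-th unit vector if item $t$ is open, and $0$ if it is closed. Indeed, a vetoed value item is closed, and all value items of class $i_t$ are open in stage $t$. The intended point is feasible by (C1).

If item $t$ is open, the unit vector is the unique maximizer over the whole cube. If it is closed, (C2) gives

$$\varphi_ty_t\le\sum_{s\ne t}(2c_tc_s/\varepsilon)\,y_s .$$

For $s>t$, the coefficient is at most $2\varepsilon^2c_s=o(|\varphi_s|)$. For $s<t$, it is at most $2\varepsilon^2c_t=o(|\varphi_s|)$. Hence $\sum_s\varphi_sy_s\le0$, with equality only at $y=0$. ■

# 5. The Lower Bounds

Supplying the readings by direct couplings would destroy the block structure. We instead send many bits through one real variable and recover them with further variables in $[0,1]$, called *copies*. Encoding many rounds of communication in a low-dimensional LP also appears in [2].

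Suppose that the hypothesis of Theorem 4 holds. Suppose also that the force on each copy is positive when its intended value is 1 and negative when it is 0. Then $z^*$ is an equilibrium, and every equilibrium agrees with it on the main variables. Consequently,

$$\text{system (5) with the added constraint }z_{\rm out}\ge1\text{ is feasible if and only if }\beta=1.\tag{7}$$

The positions of the entries of this system do not depend on the data. Its coefficients are polynomials in $\varepsilon$, except for $O(M)$ coefficients that are computed from the $M$ data in $O(M)$ operations. So Theorem 1 applies to any tree for (LP), with $T$ replaced by $T+O(M)$.

**Theorem 5.** There is an absolute constant $d$ such that, for all large $n$, some pattern of at most $n$ entries with incidence treedepth at most $d$ requires trees of depth $\Omega(n\log\log n)$ for (LP).

**Proof.** Use cells of Type I with $m\ge N2^N$, and take $E=3$. Add the sum $X=\sum_l\mu_lz_l$. For each main variable $z_i$, each $l\le N$, and each string $\nu\in\{0,1\}^{l-1}$, add a copy $\zeta_{i\nu}$. A coupling $X\to\zeta_{i\nu}$ of weight $\mu_l$ and a constant give it the force

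$$\mu_l\Big(X-\sum_{l'<l}\mu_{l'}\nu_{l'}-\mu_l/2\Big).$$

If $\nu=(z_1^*,\dots,z^*_{l-1})$, this force is $\mu_l^2(z_l^*-1/2+o(1))$. If the two strings first differ at $l'$, it is $\mu_l\mu_{l'}(z^*_{l'}-\nu_{l'}+o(1))$. Let the intended value of the copy be 1 when this force is positive and 0 otherwise. The force has absolute value at least $\mu_l^2/3$.

Counting the strings that precede $(z_1^*,\dots,z_{l-1}^*)$ lexicographically, we obtain

$$\sum_{\nu\in\{0,1\}^{l-1}}\zeta^*_{i\nu}=z^*_l+\sum_{l'<l}2^{\,l-1-l'}z^*_{l'} .$$

This system is unit triangular. So $z_l^*$ is a linear combination of the $\zeta^*_{i\nu}$ with $|\nu|<l$, with coefficients independent of $\varepsilon$ and of the instance. We supply a reading of $z_l$ by $z_i$ through the corresponding couplings $\zeta_{i\nu}\to z_i$.

The reactions on these copies are $O(\mu_l^3)$ and do not change any sign. The reaction on $X$ is $o(1)$, so it contributes $o(\mu_l)$ to the force on $z_l$. Hence (7) holds.

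To bound the treedepth, delete vertices from the graph of (MP) in the following order.

1. Delete $X$ and its equation. This separates the classes and the gates.
2. In each class, delete $Y_j$ and its equation. This separates the selectors and the cells.
3. In each cell, delete $\Lambda,Z,Z'$, the sum $V_{jr}$ if present, and their equations. This isolates the constraints (2).

Every other remaining component consists of one main variable, its copies and their bounds. So the treedepth is bounded by an absolute constant.

There are $M=2khm$ data, and the system has size $O(M)$. Choose the labels uniformly. By the Chernoff bound, with probability above $1/2$ every item is represented by at least $m/(2R)$ data. Fix such a label vector that also satisfies Theorem 1. Keep $\lfloor m/(2R)\rfloor$ data for each item, and give all others positive offsets. Being closed is now an OR of that many independent input bits.

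For every partial Boolean function, substituting an OR of $\ell$ bits for each input multiplies the bounded-error query complexity by $\Omega(\ell)$ [1, Theorem 5]. With Theorem 2, the signs therefore require $\Omega(Rkh\cdot m/R)=\Omega(M)$ queries. Theorem 1 gives $T+O(M)=\Omega(M\log R)$, so $T=\Omega(M\log R)$ for large $h$.

Given $n$, choose the largest $h$ for which $m=N2^N$ gives size at most $n$. Then increase $m$ until $M=\Theta(n)$. We have $h=(\log n)^{\Theta(1)}$, and thus $\log R=\Theta(\log\log n)$. ■

A system is a *staircase of width $w$* if it is divided into periods with at most $w$ variables and $w$ constraints each, and each constraint involves only its own period and the preceding one.

**Theorem 6.** For all large $n$, the following hold for (LP).

(a) Some pattern of at most $n$ entries, with incidence treewidth bounded by an absolute constant, requires trees of depth $\Omega(n^{4/3}/\log n)$.

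(b) For each fixed $\delta>0$, some staircase pattern of at most $n$ entries, with width depending only on $\delta$, requires trees of depth $\Omega(n^{4/3-\delta})$.

**Proof.** Use cells of Type II. Take a rooted tree of height at most $H$, with at most two children per node, whose leaves are the main variables. We require that the selectors, probes and vetoes of each class are the leaves below one node. Likewise, the probes and vetoes of each cell are the leaves below one node. Take $E=3^{H+1}$.

For a node $a$, let $L_a$ be the set of indices $l$ such that some leaf below $a$ reads $z_l$. Then $\sum_a|L_a|\le3N(H+1)$. For $l\in L_a$, add a copy $\zeta_{al}$ with intended value $z_l^*$. Let $\hat\zeta_{al}$ be the copy of $z_l$ at the parent of $a$, or $z_l$ itself if $a$ is the root. If $a$ has depth $e$, put $w_{al}=\mu_l^{3^e}$ and add the sums

$$X_a=\sum_{l\in L_a}w_{al}\hat\zeta_{al},\qquad W_{al}=\sum_{l'\in L_a,\ l'<l}w_{al'}\zeta_{al'} .$$

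Each $W_{al}$ is defined from the preceding one by a three-term equation. Add the coupling $X_a\to\zeta_{al}$ of weight $w_{al}$, the coupling $W_{al}\to\zeta_{al}$ of weight $-w_{al}$, and the constant force $-w_{al}^2/2$. At the intended point the earlier bits cancel, so these terms give $\zeta_{al}$ the force

$$w_{al}(X_a-W_{al}-w_{al}/2)=w_{al}^2(z_l^*-1/2+o(1)).$$

Finally, supply each reading by a coupling from the copy at the reader's own leaf.

There are three kinds of reaction.

- Through the later sums $W_{al'}$, the copy $\zeta_{al}$ receives $O(w_{al}\sum_{l'>l}w_{al'})=o(w_{al}^2)$.
- Through $X_a$, the variable $\hat\zeta_{al}$ receives $o(w_{al})$. At the root this is $o(\mu_l)$. Elsewhere $w_{al}$ is the cube of the parent's weight, so this is negligible against the parent's force.
- Through a reading, a leaf copy receives $O(\mu_l^E)=o(w_{al}^2)$.

Hence (7) holds.

We next give a tree decomposition of the graph of (MP). The bag of a node $a$ contains:

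- $X_a$, its equation, and the equations for $X$ at its children and at the root;
- $Y_j$ and its equation, if $a$ is at or below the node of class $j$;
- the sums $\Lambda,Z,Z',V_{jr}$ of a cell and their equations, if $a$ is at or below the node of that cell;
- the main variable, if $a$ is a leaf.

Attach to $a$ a path of bags that runs through $L_a$ in increasing order. Each contains the bag of $a$, one copy, the two adjacent sums $W_{al}$ and their connecting equation. At the node of a cell, attach a similar path through the chain (3), keeping the last inequality of (3) in all its bags. Put each bound with its variable. All edges are covered, and the bags have bounded size.

Choose $B=\lceil NH/(kh)\rceil$. The system then has size $O(NH)$. There are $M=2Rkh$ data, one for each item, and $\log|P|=B$. Theorems 1 and 2 give

$$T=\Omega(MB)=\Omega(R\cdot NH).\tag{8}$$

For (a), balanced trees give $H=\Theta(\log h)$, so $NH=\Theta(h^3)$. Take the largest $h$ for which the size is at most $n$. Since $R=\Theta(h/\log h)$, (8) is $\Omega(n^{4/3}/\log n)$.

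For (b), fix an integer $d$. Start with a tree of height $O(d)$ and at most $\lceil N^{1/d}\rceil$ children per node that respects the classes and cells. Replace each node by a path whose nodes carry one child each. We may take $H=\Theta(dN^{1/d})$.

Traverse the tree, finishing the attached bags and the carried child before advancing along a path. Only $O(d)$ nodes are open at any time. The unions of their current bags form a path decomposition of width $O(d)$, so system (7) also has pathwidth $O(d)$.

Take such a path decomposition of (7) with $O(NH)$ bags. Give each variable a duplicate in every bag containing it, and equate consecutive duplicates. Give each constraint a running sum of its terms along its bags. This produces an equivalent staircase system of width $O(d)$ and size $O_d(NH)$. Here $R=N^{1/3-o(1)}$ and $NH=\Theta_d(N^{1+1/d})$, so (8) proves (b) for large $d$. ■

The same duplication can be carried out in (a), along a tree decomposition of maximum degree three. It leaves a bounded number of entries in each row and column. Therefore (a) also holds when treewidth is measured in the primal or dual graph, the latter being the convention of [9].

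# 6. Numerical Example

Consider a cell of Type I with $R=2$ and the data $1.24$ and $2.26$. The labels are $1.25$ and $2.25$, and the offsets are $-0.01$ and $0.01$. So item 1 is closed and item 2 is open. For illustration, take $c_1=1$ and $c_2=0.001$. The constraints (2) are

$$-0.0049\,y_1+0.0005151\,y_2\ge0,\qquad1.5251\,y_1+0.0000051\,y_2\ge0 .$$

The maximizers for three choices of forces are as follows.

| Situation | Forces | Maximizer |
|---|---|---|
| Stage 2 is active | $(-0.5,\ 0.001)$ | $(0,\ 1)$ |
| Stage 1 is active and stage 2 is suppressed | $(1,\ -0.5)$ | $(0,\ 0)$ |
| Both stages probe the cell | $(1,\ 0.001)$ | $(0.105,\ 1)$ |

In the first two rows, the cell reports the active item exactly. In the third, the later stage lets the closed item carry a small flow. The variables $d_{tj}$ and $u_{tjr}$ prevent this by withdrawing a cell after its first use. A stage withdraws only one class and one cell in each other class, which is why $R=\Theta(k)$ stages can share the same cells.

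# 7. Conclusions

We have shown that a fixed block structure does not guarantee linear time in the arithmetic model. Constant incidence treedepth can force $\Omega(n\log\log n)$ operations. Constant treewidth can force $\Omega(n^{4/3}/\log n)$ operations, and staircase systems of constant width come arbitrarily close to this exponent. The bounds hold for randomized algorithms and already for the feasibility problem.

The constants for treedepth and treewidth have not been optimized. The instances use both linking variables and linking constraints, so Theorem 5 does not cover bounded primal or dual treedepth alone. Nothing follows for data of small bit length. It remains open which block structures admit linear time, and whether the two growth rates are tight.

# References

[1] Aaronson, S., Ben-David, S., and Kothari, R., "Separations in Query Complexity Using Cheat Sheets," *Proc. STOC* (2016); arXiv:1511.01937.

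[2] Assadi, S., Karpov, N., and Zhang, Q., "Distributed and Streaming Linear Programming in Low Dimensions," *Proc. PODS* (2019).

[3] Baur, W. and Strassen, V., "The Complexity of Partial Derivatives," *Theoretical Computer Science*, 22(1983), pp.317-330.

[4] Beach, B., Hildebrand, R., and Huchette, J., "Compact Mixed-Integer Programming Formulations in Quadratic Optimization," *Journal of Global Optimization*, 84(2022).

[5] Ben-Or, M., "Lower Bounds for Algebraic Computation Trees," *Proc. STOC* (1983), pp.80-86.

[6] Cslovjecsek, J., Eisenbrand, F., Hunkenschröder, C., Rohwedder, L., and Weismantel, R., "Block-Structured Integer and Linear Programming in Strongly Polynomial and Near Linear Time," *Proc. SODA* (2021); arXiv:2002.07745.

[7] Cslovjecsek, J., Eisenbrand, F., Pilipczuk, M., Venzin, M., and Weismantel, R., "Efficient Sequential and Parallel Algorithms for Multistage Stochastic Integer Programming Using Proximity," *Proc. ESA* (2021); arXiv:2012.11742.

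[8] Dobkin, D., Lipton, R.J., and Reiss, S., "Linear Programming Is Log-Space Hard for P," *Information Processing Letters*, 8(1979), pp.96-97.

[9] Dong, S., Lee, Y.T., and Ye, G., "A Nearly-Linear Time Algorithm for Linear Programs with Small Treewidth: A Multiscale Representation of Robust Central Path," *Proc. STOC* (2021); arXiv:2011.05365.

[10] Dyer, M.E., "An O(n) Algorithm for the Multiple-Choice Knapsack Linear Program," *Mathematical Programming*, 29(1984), pp.57-63.

[11] Fomin, F.V., Lokshtanov, D., Saurabh, S., Pilipczuk, M., and Wrochna, M., "Fully Polynomial-Time Parameterized Computations for Graphs and Matrices of Low Treewidth," *ACM Transactions on Algorithms*, 14(2018).

[12] Göös, M., Pitassi, T., and Watson, T., "Deterministic Communication vs. Partition Number," *Proc. FOCS* (2015).

[13] Grigoriev, D., Karpinski, M., Meyer auf der Heide, F., and Smolensky, R., "A Lower Bound for Randomized Algebraic Decision Trees," *Computational Complexity*, 6(1997), pp.357-375.

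[14] Grimson, R. and Kuijpers, B., "Some Lower Bounds for the Complexity of the Linear Programming Feasibility Problem over the Reals," *Journal of Complexity*, 25(2009), pp.25-37.

[15] Li, Y., Tang, J., and Fang, C., "Strongly Polynomial Linear Programming in $O(nm^2+m^{50})$ Operations," arXiv:2612.15390 (2026).

[16] Megiddo, N., "Linear Programming in Linear Time When the Dimension Is Fixed," *Journal of the ACM*, 31(1984), pp.114-127.

[17] Mulmuley, K., "Lower Bounds in a Parallel Model without Bit Operations," *SIAM Journal on Computing*, 28(1999), pp.1460-1509.

[18] Won, J.Y., "The Maximin Linear Programming Knapsack Problem With Extended GUB Constraints," *Journal of the Korean OR/MS Society*, 26(2001), No. 3.

[19] Yarotsky, D., "Error Bounds for Approximations with Deep ReLU Networks," *Neural Networks*, 94(2017), pp.103-114.

[20] Zemel, E., "An O(n) Algorithm for the Linear Multiple Choice Knapsack Problem and Related Problems," *Information Processing Letters*, 18(1984), pp.123-128.
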